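# When does matrix recovery imply low-tubal-rank tensor recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear map recovers all low-rank real matrices by nuclear norm minimization, and apply it to every frontal slice of a third-order tensor. We ask whether tensor nuclear norm minimization then recovers all tensors of low tubal rank. For sparse vectors the corresponding statement is true, by a theorem of Foucart and Gribonval. We show that for matrices it fails as soon as there are three slices, and we determine the loss. The tensor null space constant of order $r$ is at most $\gamma_r=(r+1)\sin\frac{\pi}{2r+2}$ times the matrix null space constant of order $2r$, and $\gamma_r$ is optimal for every $r$. For $n\times n$ slices and $r\le n/4$, the matrix rank that must be recoverable in order to guarantee tubal rank $r$ is $\frac n2-\frac{n-4r}{2\gamma_r}+O(\min\{r,n^{1/3}\})$. For tubal rank one this is about $0.146\,n$. We also give counterexamples with the optimal order of measurements, and an error bound for the regularized model that does not depend on the number of slices.

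## 1. Introduction

Color images, videos and hyperspectral data are naturally stored as third-order tensors. The tensor singular value decomposition (t-SVD) [2] equips such a tensor with a tubal rank and a tensor nuclear norm $\|\cdot\|_*$ [3]. To recover $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from linear measurements $y=\mathfrak M(\mathcal X)$, one solves

$$\min_{\mathcal Y}\ \|\mathcal Y\|_*\quad\text{s.t.}\quad \mathfrak M(\mathcal Y)=y. \tag{1}$$

For noisy data one uses the Regularized Tensor Nuclear Norm Minimization (RTNNM) model

$$\min_{\mathcal Y}\ \|\mathcal Y\|_*+\frac1{2\lambda}\|y-\mathfrak M(\mathcal Y)\|_2^2. \tag{2}$$

Zhang, Wang, Huang, Wang and Wang [1] introduced a tensor restricted isometry property (t-RIP). They showed that (2) stably recovers tensors of tubal rank $r$ if $\delta^{\mathfrak M}_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$ for some $t>1$. They emphasize that the t-SVD theory is consistent with the matrix theory, and they point to color images, with $n_3=3$, as a typical application.

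This suggests a direct test of that consistency. *If a device recovers all low-rank grayscale images, and it is applied to the R, G and B channels, does* (1) *recover all color images of low tubal rank?*

**Definition 1.1.** The *slice-wise extension* of a linear map $\mathcal M:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is

$$\mathfrak M(\mathcal X)=\big(\mathcal M(X^{(1)}),\dots,\mathcal M(X^{(n_3)})\big)\in\mathbb R^{mn_3},$$

where the $X^{(k)}$ are the frontal slices. We say that $\mathfrak M$ *recovers tubal rank $r$* if every $\mathcal X$ of tubal rank at most $r$ is the unique solution of (1) with $y=\mathfrak M(\mathcal X)$. When this holds for $n_3=1$, we say that $\mathcal M$ *recovers rank $r$*.

Tubal sampling [4] is a familiar slice-wise map. Under any such map the problem separates over the Fourier slices. For $n_3\ge3$ some of these slices are complex, so the question is whether a real map that recovers real matrices also recovers complex ones.

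Existing results suggest that little should be lost. Cai and Zhang [5] proved that $\delta_{tr}<\sqrt{(t-1)/t}$, $t\ge4/3$, is the sharp RIP condition for both vectors and matrices, and the sharp thresholds were recently obtained for the regularized matrix problem [6]. Oymak et al. [8] gave a general principle that transfers recovery conditions from vectors to matrices. RIP conditions pass to slice-wise maps after doubling the order (see Section 5.2).

RIP conditions are only sufficient, however. The exact criterion is the null space property [7, 8], whose robust form is studied in [9]. The closest work to ours is by Foucart and Gribonval [10]. They proved that for sparse vectors the real and complex null space properties of a real matrix are equivalent, and so are their stable versions. Lai and Liu [11] extended this to jointly sparse vectors. We are not aware of an earlier comparison of the two properties for the nuclear norm.

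We show that the equivalence fails for the nuclear norm, and that no dimension-free increase of the rank restores it. The loss is governed by

$$\gamma_r=(r+1)\sin\frac{\pi}{2r+2},\qquad \gamma_1=\sqrt2,\quad\gamma_2=\tfrac32,\quad \gamma_r\uparrow\tfrac\pi2 . \tag{3}$$

- Theorem 4.1 identifies $\gamma_r$ as the exact worst-case loss in the null space constant.
- Theorem 4.2 determines, up to a lower-order term and for all $r$, the matrix rank that guarantees tubal rank $r$.
- Theorem 4.3 gives maps with $O(R(n_1+n_2))$ measurements that recover rank $R$ and fail at tubal rank one.
- Theorem 4.4 gives stable recovery by (2), for every $n_3$, under a sharp condition on the matrix null space constant.

Section 2 fixes the notation, and Section 3 contains the key lemmas. The main results are proved in Section 4 and illustrated in Section 5. Section 6 concludes. Two longer proofs are given in the appendices.

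## 2. Notations and Preliminaries

Throughout, $n=\min(n_1,n_2)$, and $\mathfrak M$ is the slice-wise extension of $\mathcal M$. For a complex matrix $Z$ we write $\bar Z$, $Z^\top$ and $Z^*$ for its conjugate, transpose and conjugate transpose. Its spectral norm is $\|Z\|$, and its singular values are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, continued by zeros. For integers $s\ge0$ put

$$F_s(Z)=\sum_{j\le s}\sigma_j(Z),\qquad T_s(Z)=\|Z\|_*-F_s(Z).$$

We extend $F_s$ to real $s\ge0$ by linear interpolation.

We use the following standard facts [12]. For integers $s\ge1$, $F_s$ is a norm, and $T_s(Z)$ is the nuclear norm distance from $Z$ to the matrices of rank at most $s$. Von Neumann's trace inequality gives

$$|\operatorname{tr}(\Phi^*Z)|\le F_s(Z)\qquad\text{if }\|\Phi\|\le1\text{ and }\|\Phi\|_*\le s. \tag{4}$$

Mirsky's inequality $\|X+H\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(H)|$ gives, for integers $s$,

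$$\|X+H\|_*\ge\|X\|_*+T_s(H)-F_s(H)-2T_s(X). \tag{5}$$

Let $\widehat X^{(1)},\dots,\widehat X^{(n_3)}$ be the frontal slices of the unnormalized discrete Fourier transform of $\mathcal X$ along the third mode. The tubal rank of $\mathcal X$ is $\max_k\operatorname{rank}\widehat X^{(k)}$, and

$$\|\mathcal X\|_*=\frac1{n_3}\sum_k\|\widehat X^{(k)}\|_*,\qquad \|\mathcal X\|_F^2=\frac1{n_3}\sum_k\|\widehat X^{(k)}\|_F^2 .$$

We define $F_s(\mathcal X)$ and $T_s(\mathcal X)$ by the same average over $k$, so (5) also holds for tensors. In the notation of [1], $T_r(\mathcal X)=\|\mathcal X_{-\max(r)}\|_*$.

Extend $\mathcal M$ complex-linearly. If its real kernel is $\mathcal N$, its complex kernel is $\mathcal N_{\mathbb C}=\mathcal N+i\mathcal N$. For a complex matrix $Z$ put

$$Z_\theta=\operatorname{Re}(e^{i\theta}Z)=\tfrac12\big(e^{i\theta}Z+e^{-i\theta}\bar Z\big),$$

and let $\mathbb E$ denote the average over $\theta\in[0,2\pi]$. If $Z\in\mathcal N_{\mathbb C}$, then $Z_\theta\in\mathcal N$. The map $Z\mapsto Z_\theta$ at most doubles the rank and does not increase the nuclear norm. Hence

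$$T_{2r}(Z_\theta)\le T_r(Z). \tag{6}$$

For $n_3\ge3$, let $\mathcal L(Z)$ be the tensor whose second and last Fourier slices are $Z$ and $\bar Z$, the others being zero. This tensor is real, and its tubal rank is $\operatorname{rank}Z$.

**Definition 2.1** (Null space constant). Let

$$\rho_s(\mathcal M)=\max_{0\ne H\in\ker\mathcal M}\frac{F_s(H)}{T_s(H)}\in[0,\infty],$$

where the kernel is real and the value is $0$ if it is trivial. Define $\rho_s(\mathfrak M)$ in the same way. The maxima exist because $F_s$ attains its maximum on the nuclear norm unit sphere of the kernel.

**Proposition 2.2.** *The map $\mathcal M$ recovers rank $r$ if and only if $\rho_r(\mathcal M)<1$. For $n_3\ge3$, the map $\mathfrak M$ recovers tubal rank $r$ if and only if $\rho_r(\mathfrak M)<1$, and*

$$\rho_r(\mathfrak M)=\max_{0\ne Z\in\mathcal N_{\mathbb C}}\frac{F_r(Z)}{T_r(Z)} . \tag{7}$$

*Proof.* The first statement is known [7], [8, Lemma 4].

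A tensor lies in $\ker\mathfrak M$ exactly when all its Fourier slices lie in $\mathcal N_{\mathbb C}$. Averaging over the slices gives "$\le$" in (7), and the tensors $\mathcal L(Z)$ give "$\ge$".

If $\rho_r(\mathfrak M)<1$, recovery follows from (5). Otherwise take $0\ne Z\in\mathcal N_{\mathbb C}$ with $F_r(Z)\ge T_r(Z)$, and let $Z'$ be its SVD truncated at rank $r$. Then $\mathcal L(Z'-Z)$ differs from $\mathcal L(Z')$, has the same measurements, and has no larger nuclear norm. ∎

Thus the answer is the same for all $n_3\ge3$, and our results are also statements about recovering complex matrices with a real map. For $n_3\le2$ all Fourier slices are real and nothing is lost.

## 3. Some Key Lemmas

For vectors, $\mathbb E\|z_\theta\|_1=\frac2\pi\|z\|_1$, so all parts of a kernel vector shrink by the same factor. For matrices the factor depends on $Z$. Inequality (6) controls the tail, and the next lemmas control the head.

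The first lemma is a form of the classical fact that the regular polygon has the largest perimeter among convex polygons with a given number of sides in a disc. Convex polygons also underlie the proof in [10].

**Lemma 3.1.** *Let $g(\theta)=\sum_{k=1}^{r+1}c_k|\cos(\theta+\varphi_k)|$ with $c_k\ge0$. Then $\sum_kc_k\le\gamma_r\max g$.*

*Proof.* Split a period of length $\pi$ into $r+1$ intervals, of lengths $l_j\ge0$, on which no cosine changes sign. On each interval $g$ agrees with a sinusoid $\sum_k\pm c_k\cos(\theta+\varphi_k)$. This sinusoid is bounded by $g$ everywhere, so its amplitude is at most $\max g$. By concavity of the sine,

$$2\sum_kc_k=\int_0^\pi g\le\max g\cdot\sum_j2\sin\frac{l_j}2\le2\gamma_r\max g.\qquad∎$$

The next lemma reduces the matrix problem to $r+1$ scalars, although the leading singular vectors of $Z$ and $\bar Z$ may span $2r$ dimensions.

**Lemma 3.2.** *For every complex matrix $Z$ and every integer $r\ge1$ there is a $\theta$ with $F_r(Z)\le\gamma_rF_{2r}(Z_\theta)$.*

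*Proof.* **Step 1: Compression.** Pad $Z$ with zeros so that both dimensions are at least $2r$. Choose real matrices $Q_1,Q_2$, each with $2r$ orthonormal columns, whose complex spans contain the first $r$ left and right singular vectors of $Z$, respectively. Put $Y=Q_1^\top ZQ_2$. Then $F_r(Y)=F_r(Z)$ and $Y_\theta=Q_1^\top Z_\theta Q_2$, so $\|Y_\theta\|_*\le F_{2r}(Z_\theta)$.

Let $Y=\sum_{j=1}^{2r}\sigma_ju_jv_j^*$ be an SVD. Choose a unitary $U$ with $\operatorname{tr}(U^*\bar Y)=\|Y\|_*$.

**Step 2: A unitary with few eigenvalues.** We claim that there is a unitary $W$ with

$$Wv_j=U^*u_j\quad(j\le r),\qquad\operatorname{rank}(W-I)\le r .$$

For distinct unit vectors $x,y$, the complex reflection

$$I-\frac{(x-y)(x-y)^*}{1-y^*x}$$

is unitary, maps $x$ to $y$, and fixes every vector orthogonal to both. Start with $W_0=I$. Obtain $W_j$ by multiplying $W_{j-1}$ on the left by the reflection for $x=W_{j-1}v_j$ and $y=U^*u_j$, or by $I$ if $x=y$. Both vectors are orthogonal to $U^*u_1,\dots,U^*u_{j-1}$, so the earlier images are preserved. Then $W=W_r$ proves the claim.

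In particular, $W$ has at most $r+1$ distinct eigenvalues. Write its spectral decomposition as $W=\sum_{k=1}^{r+1}\zeta_k\Pi_k$, with $|\zeta_k|=1$ and some projections possibly zero.

**Step 3: Reduction to scalars.** Put $\psi_k(X)=\operatorname{tr}(\Pi_kU^*X)$. The matrix $\sum_k\xi_k\Pi_kU^*$ is unitary whenever all $|\xi_k|=1$, so $\sum_k|\psi_k(X)|\le\|X\|_*$.

Let $a_k=\psi_k(Y)$ and $b_k=\psi_k(\bar Y)$. Then $\sum_k|b_k|\ge\operatorname{tr}(U^*\bar Y)=F_r(Y)+T_r(Y)$, and

$$\sum_k|a_k|\ge\operatorname{Re}\operatorname{tr}(W^*U^*Y)=\sum_j\sigma_j\operatorname{Re}\big((UWv_j)^*u_j\big)\ge F_r(Y)-T_r(Y).$$

Hence $c_k=(|a_k|+|b_k|)/2$ satisfies $\sum_kc_k\ge F_r(Z)$. With $\varphi_k=(\arg a_k-\arg b_k)/2$ we have

$$\|Y_\theta\|_*\ge\frac12\sum_k\big|e^{i\theta}a_k+e^{-i\theta}b_k\big|\ge\sum_kc_k|\cos(\theta+\varphi_k)| .$$

Lemma 3.1 completes the proof. ∎

The constant $\gamma_r$ is attained, and at all angles at once.

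**Lemma 3.3.** *For every $r\ge1$ there is a matrix $A_r\in\mathbb C^{r\times(r+1)}$ with $\|A_r\|_*=1$ and $\|(A_r)_\theta\|_*=1/\gamma_r$ for all $\theta$.*

*Proof.* See Appendix A. ∎

When $r$ is comparable to $n$, the order $2r$ in Lemma 3.2 is too costly. The following certificate lowers it to $4r/\pi$ on average.

**Lemma 3.4.** *Let $Z\in\mathbb C^{n_1\times n_2}$ and $1\le r\le n$. There is a measurable family of real matrices $\Phi(\theta)$ with $\|\Phi(\theta)\|\le1$ and $\operatorname{rank}\Phi(\theta)\le2r$ such that*

$$\mathbb E\operatorname{tr}\big(\Phi(\theta)^\top Z_\theta\big)=\frac2\pi F_r(Z),\qquad \mathbb E\|\Phi(\theta)\|_*\le\frac{4r}\pi .$$

*Proof.* See Appendix B. ∎

**Lemma 3.5.** *Let $R\ge2r$ be an integer, and let $H\in\mathbb R^{n_1\times n_2}$ satisfy $F_R(H)<T_R(H)$. Then $2R<n$, and for all real $s\in[0,2r]$,*

$$F_s(H)<\frac{n-2R+s}{n-2r}\,T_{2r}(H).$$

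*Proof.* Since the singular values decrease, $2R\ge n$ would give $F_R(H)\ge T_R(H)$. Put $\mu=T_R(H)/(n-R)$. Monotonicity also gives $\mu\le\sigma_R(H)$ and $\mu\le T_{2r}(H)/(n-2r)$. The claim follows from

$$F_s(H)\le F_R(H)-(R-s)\mu<(n-R)\mu-(R-s)\mu=(n-2R+s)\mu.\qquad∎$$

## 4. Main Results

All our lower bounds come from one family of kernels. The matrix

$$E=\begin{pmatrix}1&i\\-i&1\end{pmatrix}$$

has rank one and nuclear norm $2$, while every $E_\theta$ is a rotation matrix. So taking real parts preserves the nuclear norm of $E$, whereas it divides that of $A_k$ by $\gamma_k$.

For $a>0$ and integers $k\ge1$, $d\ge0$ with $k+1+2d\le n$, let

$$Z=\operatorname{diag}(aA_k,\underbrace{E,\dots,E}_{d}),\qquad \mathcal N_0=\operatorname{span}_{\mathbb R}\{\operatorname{Re}Z,\operatorname{Im}Z\}, \tag{8}$$

where $Z$ is padded with zeros to size $n_1\times n_2$. Every element of $\mathcal N_0$ is a multiple of some $Z_\theta$. Since $\|Z_\theta\|_*=a/\gamma_k+2d$ and $\|Z\|_*=a+2d$, we have

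$$F_R(Z_\theta)\le\frac a{\gamma_k}+R,\qquad T_R(Z_\theta)\ge2d-R \tag{9}$$

for every $R$, and

$$F_r(Z)\ge a+2(r-k),\qquad T_r(Z)\le2d-2(r-k) \tag{10}$$

for $k\le r\le k+d$.

**Theorem 4.1.** *Let $n_3\ge3$ and $r\ge1$. Every linear map $\mathcal M$ satisfies*

$$\rho_r(\mathcal M)\le\rho_r(\mathfrak M)\le\gamma_r\,\rho_{2r}(\mathcal M). \tag{11}$$

*The factor $\gamma_r$ is optimal, even if the order $2r$ is increased. More precisely, let $R\ge2r$ and $\beta,\eta>0$. For all sufficiently large $n$ there is a map with*

$$\rho_r(\mathfrak M)\ge\beta,\qquad\rho_R(\mathcal M)\le\beta/\gamma_r+\eta .$$

*Moreover, no finite factor is valid if $2r$ is replaced by $2r-1$.*

*Proof.* The left inequality follows from (7). For the right one we may assume $\rho_{2r}(\mathcal M)<\infty$. Given $Z\in\mathcal N_{\mathbb C}$, take $\theta$ from Lemma 3.2. By (6),

$$F_r(Z)\le\gamma_rF_{2r}(Z_\theta)\le\gamma_r\rho_{2r}(\mathcal M)\,T_{2r}(Z_\theta)\le\gamma_r\rho_{2r}(\mathcal M)\,T_r(Z).$$

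For optimality, let $\ker\mathcal M=\mathcal N_0$ with $k=r$ and $a=2d\beta$. Then (10) gives $\rho_r(\mathfrak M)\ge\beta$, and (9) gives

$$\rho_R(\mathcal M)\le\frac{2d\beta/\gamma_r+R}{2d-R}\longrightarrow\frac\beta{\gamma_r}\qquad(d\to\infty).$$

Finally, omit the block $aA_k$ from (8) and take $d=r$. Then $\rho_r(\mathfrak M)=\infty$, while $\rho_{2r-1}(\mathcal M)=2r-1$. ∎

We now answer the question of the introduction. Fix $n_1,n_2$ and $n_3\ge3$. Let $R^*$ be the least positive integer $R$ with the following property: whenever $\mathcal M$ recovers rank $R$, its slice-wise extension recovers tubal rank $r$.

**Theorem 4.2.** *For $1\le r\le n/4$,*

$$\left|R^*-\Big(\frac n2-\frac{n-4r}{2\gamma_r}\Big)\right|\le3\min\{r,n^{1/3}\}. \tag{12}$$

*More precisely,*

$$R^*\le\min\left\{\Big\lceil\frac n2-\frac{n-2r}{2\gamma_r}+r\Big\rceil,\ \Big\lceil\frac n2-\frac{n-4r}\pi\Big\rceil\right\}, \tag{13}$$

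$$R^*\ge\max_{1\le k\le r}\Big(\frac n2-\frac{n-4r}{2\gamma_k}-\frac85k-1\Big). \tag{14}$$

*For $r>n/4$ we have $\lfloor n/2\rfloor\le R^*\le\lceil n/2\rceil$.*

*Proof.* **Step 1: Upper bounds.** Let $r\le n/4$, and let $R$ be either of the two integers in (13). Both are at least $2r$. Suppose that $\mathcal M$ recovers rank $R$, and let $0\ne Z\in\mathcal N_{\mathbb C}$. By Proposition 2.2 we must show $F_r(Z)<T_r(Z)$.

Whenever $Z_\theta\ne0$, Lemma 3.5 and (6) give

$$F_s(Z_\theta)<\frac{n-2R+s}{n-2r}\,T_r(Z)\qquad(0\le s\le2r). \tag{15}$$

For the first value of $R$, take $\theta$ from Lemma 3.2, which forces $Z_\theta\neq0$, and take $s=2r$. Then

$$F_r(Z)<\gamma_r\,\frac{n-2R+2r}{n-2r}\,T_r(Z)\le T_r(Z).$$

For the second value, take $\Phi$ from Lemma 3.4 and apply (4) and (15) with $s=\|\Phi(\theta)\|_*\le2r$. The right side of (15) is affine in $s$, and $Z_\theta\ne0$ for almost every $\theta$. Averaging gives

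$$\frac2\pi F_r(Z)<\frac{n-2R+4r/\pi}{n-2r}\,T_r(Z)\le\frac2\pi T_r(Z).$$

This proves (13).

**Step 2: Lower bound.** For $1\le k\le r$, let $\ker\mathcal M=\mathcal N_0$ with

$$d=\lfloor(n-k-1)/2\rfloor,\qquad a=n-4r+3k.$$

We have $2(r-k)\le n-k-2\le2d$, so (10) applies and gives

$$F_r(Z)-T_r(Z)\ge n-k-2d>0.$$

Thus $\mathfrak M$ does not recover tubal rank $r$. By (9), $\mathcal M$ recovers every rank $R<d-a/(2\gamma_k)$. Hence

$$R^*\ge\frac{n-k-2}2-\frac{n-4r+3k}{2\gamma_k}.$$

Since $\gamma_k\ge\sqrt2$ and $\frac12+\frac3{2\sqrt2}<\frac85$, this proves (14).

**Step 3: Comparison.** Let $k=\min\{r,\lfloor n^{1/3}\rfloor\}$. If $k=r$, then (12) follows from (14) and the first bound in (13).

If $k<r$, then $n<(k+1)^3$. The inequality $x/\sin x\le1+x^2/5$ for $0<x\le1$, applied at $x=\pi/(2k+2)$, gives

$$\frac2\pi\le\frac1{\gamma_r}\le\frac1{\gamma_k}\le\frac2\pi+\frac1{3(k+1)^2}.$$

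So replacing $\gamma_r$ by $\gamma_k$ or by $\pi/2$ changes $(n-4r)/(2\gamma_r)$ by at most $(k+1)/6\le k/3$. Now (14) and the second bound in (13) give (12), because $\frac85k+1+\frac k3\le3k$.

**Step 4: The range $r>n/4$.** A map that recovers a rank $R\ge n/2$ has trivial kernel, so $R^*\le\lceil n/2\rceil$. For the lower bound we may assume $n\ge2$. Omit $aA_k$ from (8) and take $d=\lfloor n/2\rfloor\le2r$. Then $Z$ has $d$ equal nonzero singular values, and each $Z_\theta$ has $2d$. So tubal rank $r$ is not recovered, while every rank $R<d$ is. ∎

In particular, tubal rank one requires $R^*=n\sin^2(\pi/8)+O(1)$, and tubal rank two requires $R^*=n/6+O(1)$.

The kernels used so far are two-dimensional. The failure also occurs for strongly compressive maps, and no choice of $\lambda$ repairs it.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $R\ge1$ and $n\ge10R+2$, some map $\mathcal M$ with $m\le CR(n_1+n_2)$ has the following two properties.*

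1. *$\mathcal M$ recovers rank $R$.*
2. *For every $n_3\ge3$ there is a tensor $\mathcal X$ of tubal rank one such that, with $y=\mathfrak M(\mathcal X)$, every solution $\mathcal X^\sharp$ of* (1)*, or of* (2) *with any $\lambda>0$, satisfies $\|\mathcal X^\sharp-\mathcal X\|_F\ge\frac1{11}\|\mathcal X\|_F$.*

*Proof.* Take (8) with $k=1$, $d=5R$ and $a=11R$. Put $\Delta(H)=\|H\|_*-2F_R(H)$. By (9), $\Delta(Z_\theta)\ge(8-11/\sqrt2)R>0$. Every element of $\mathcal N_0$ has rank at most $D=10R+1$.

Candès and Plan [16] showed that for every $s$ there is a linear map $\mathcal G$ with $O(s(n_1+n_2))$ measurements such that $\frac12\|X\|_F^2\le\|\mathcal G(X)\|_2^2\le\frac32\|X\|_F^2$ whenever $\operatorname{rank}X\le s$. Take $s=49D$. Split the SVD of a nonzero $Y\in\ker\mathcal G$ into consecutive blocks $Y_0,Y_1,\dots$ of $s$ terms. Then

$$F_D(Y)\le\sqrt D\,\|Y_0\|_F\le\sqrt{3D}\sum_{j\ge1}\|Y_j\|_F\le\sqrt{3D/s}\,\|Y\|_*<\tfrac14\|Y\|_* .$$

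Let $\mathcal M$ be a surjective map with kernel $\mathcal N_0+\ker\mathcal G$, so that $m\le CR(n_1+n_2)$. For $H\in\mathcal N_0$ and $Y\in\ker\mathcal G$, inequality (5) at order $D$ and the triangle inequality for $F_R$ give

$$\Delta(H+Y)\ge\Delta(H)+\|Y\|_*-4F_D(Y).$$

This is positive unless $H=Y=0$, which proves the first property.

Let $\mathcal X=\mathcal L(\operatorname{diag}(aA_1,0))$. The tensor $\mathcal X-\mathcal L(Z)$ has the same measurements and has nuclear norm $\frac{10}{11}\|\mathcal X\|_*$. In either model, therefore, $\|\mathcal X^\sharp\|_*\le\frac{10}{11}\|\mathcal X\|_*$. The nonzero Fourier slices of $\mathcal X$ have rank one and spectral norm $a$, so

$$\langle\mathcal X^\sharp,\mathcal X\rangle\le a\|\mathcal X^\sharp\|_*\le\tfrac{10}{11}\,a\|\mathcal X\|_*=\tfrac{10}{11}\|\mathcal X\|_F^2 .$$

The Cauchy–Schwarz inequality, applied to $\langle\mathcal X-\mathcal X^\sharp,\mathcal X\rangle$, gives the second property. ∎

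The order of $m$ is optimal, since recovering rank $R$ requires $m\ge R\max(n_1,n_2)$. For $R\ge2$, nonzero elements of $\mathcal N$ have rank greater than $4$, so those of $\mathcal N_{\mathbb C}$ have rank greater than $2$. Thus $\mathcal X$ is the only tensor of tubal rank one with its measurements, and the failure lies in the convex relaxation.

Below the threshold $1/\gamma_r$, the RTNNM model is stable with constants that do not depend on $n_3$.

**Theorem 4.4.** *Suppose that $\rho,\tau\ge0$, that $\beta:=\gamma_r\rho<1$, and that*

$$F_{2r}(H)\le\rho\,T_{2r}(H)+\tau\|\mathcal M(H)\|_2\qquad\text{for all }H\in\mathbb R^{n_1\times n_2}. \tag{16}$$

*Let $n_3\ge1$ and $y=\mathfrak M(\mathcal X)+w$ with $\|w\|_2\le\epsilon$. Then every solution $\mathcal X^\sharp$ of* (2) *satisfies*

$$\|\mathcal X^\sharp-\mathcal X\|_*\le\frac{1+\beta}{1-\beta}\left(2T_r(\mathcal X)+\frac{(\epsilon+\pi\tau\lambda)^2}{2\lambda}\right).$$

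*For $n_3\ge3$ and any $\rho>1/\gamma_r$, condition* (16) *does not imply that $\mathcal X^\sharp\to\mathcal X$ as $\lambda\to0$, even when $w=0$ and $\mathcal X$ has tubal rank at most $r$.*

*Proof.* We have $\|\mathcal M(Z_\theta)\|_2\le\|\mathcal M(Z)\|_2$. So Lemma 3.2, (16) and (6) give

$$F_r(Z)\le\beta\,T_r(Z)+\gamma_r\tau\|\mathcal M(Z)\|_2$$

for every complex $Z$. Put $\mathcal H=\mathcal X^\sharp-\mathcal X$ and $u=\|\mathfrak M(\mathcal H)\|_2$. Parseval's identity gives $u^2=\frac1{n_3}\sum_k\|\mathcal M(\widehat H^{(k)})\|_2^2$. Averaging over the Fourier slices therefore yields $F_r(\mathcal H)\le\beta T_r(\mathcal H)+\frac\pi2\tau u$. Equivalently,

$$(1-\beta)\|\mathcal H\|_*\le(1+\beta)\big(T_r(\mathcal H)-F_r(\mathcal H)\big)+\pi\tau u .$$

As in [1, Lemma 3.3], comparing the objective values at $\mathcal X^\sharp$ and $\mathcal X$ and using (5) gives

$$T_r(\mathcal H)-F_r(\mathcal H)\le2T_r(\mathcal X)+\frac{2\epsilon u-u^2}{2\lambda}.$$

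Combine the last two inequalities, and use $2(\epsilon+\pi\tau\lambda)u-u^2\le(\epsilon+\pi\tau\lambda)^2$. This proves the error bound.

If $\rho>1/\gamma_r$, Theorem 4.1 provides a map with $\rho_{2r}(\mathcal M)\le\rho$ and $\rho_r(\mathfrak M)>1$. The function $F_{2r}-\rho T_{2r}$ is Lipschitz and nonpositive on $\mathcal N$, so (16) holds for some finite $\tau$. The proof of Proposition 2.2 gives a tensor $\mathcal X$ of tubal rank at most $r$ and a tensor $\mathcal X'$ with the same measurements and $\|\mathcal X'\|_*<\|\mathcal X\|_*$. Then $\|\mathcal X^\sharp\|_*\le\|\mathcal X'\|_*$ for every $\lambda$, so $\mathcal X^\sharp$ stays away from $\mathcal X$. ∎

## 5. Numerical illustration

### 5.1. An example and some values

Let $\mathcal M$ act on $21\times22$ matrices, with kernel

$$\left\{\operatorname{diag}\left(15\begin{pmatrix}x&y\end{pmatrix},\ I_{10}\otimes\begin{pmatrix}x&y\\-y&x\end{pmatrix}\right):x,y\in\mathbb R\right\}.$$

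For $x^2+y^2=1$ the singular values are $15$ and twenty ones. Since $17<18$, the map recovers rank three. At $(x,y)=(1,i)$ the nonzero singular values are $15\sqrt2$ and ten twos. Since $15\sqrt2>20$, some $21\times22\times3$ tensor of tubal rank one is not recovered.

For $n=1000$, evaluating (13) and (14) gives the following ranges.

| Tubal rank $r$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Lower bound on $R^*$ | 146 | 166 | 182 | 299 |
| Upper bound on $R^*$ | 149 | 170 | 195 | 310 |

### 5.2. Discussion

An RIP analysis does not reveal this loss. We have $\|\mathcal M(Z)\|_2^2=\|\mathcal M(\operatorname{Re}Z)\|_2^2+\|\mathcal M(\operatorname{Im}Z)\|_2^2$, and both parts have rank at most $2\operatorname{rank}Z$. Hence the t-RIP constants of [1] satisfy $\delta_s^{\mathfrak M}\le\delta_{2s}^{\mathcal M}$. Doubling the order is therefore enough to transfer the RIP, while transferring recovery itself requires an order proportional to $n$.

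The loss comes from using the complex nuclear norm on the Fourier slices. Suppose that the objective in (1) is replaced by

$$\frac1{n_3}\sum_k\big(\|\operatorname{Re}\widehat Y^{(k)}\|_*+\|\operatorname{Im}\widehat Y^{(k)}\|_*\big).$$

If $\mathcal M$ recovers rank $2r$ and $\mathcal X$ has tubal rank at most $r$, each nuclear norm in this sum is uniquely minimized at the corresponding part of $\mathcal X$. So for $R\ge2$, this model recovers the tensor in Theorem 4.3.

## 6. Conclusion

For slice-wise measurements with at least three slices, exact matrix recovery does not imply exact low-tubal-rank recovery. The null space constant can grow by the factor $(r+1)\sin\frac\pi{2r+2}$, and by no more. As a result, the matrix rank needed to guarantee even tubal rank one is a fixed fraction of the dimension.

These are worst-case statements, and they do not assert a loss for a typical Gaussian map. It would be interesting to know whether the uniform recovery thresholds of $\mathcal M$ and $\mathfrak M$ differ in that case, and whether the term $n^{1/3}$ in (12) has the right order.

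## Appendix A. Proof of Lemma 3.3

The weights below are a variant of the sine-square deformation of a free-fermion chain [13], whose ground state was determined by Katsura [14]. The splitting in a Fourier basis in Step 2 is the mechanism used for such chains in [15].

**Step 1: Construction.** Put $N=2r+2$, $\alpha=\pi/N$ and

$$w_k=\sin k\alpha\,\sin(k+1)\alpha=\tfrac12\big(\cos\alpha-\cos(2k+1)\alpha\big).$$

Then $w_{-1}=w_0=w_{N-1}=0$, and $w_k=w_{2r+1-k}>0$ for $1\le k\le2r$. Summing over a full period gives $\sum_{k=1}^{2r}w_k=\frac N2\cos\alpha$.

Choose orthonormal bases $p_1,\dots,p_r$ of $\mathbb C^r$ and $q_0,\dots,q_r$ of $\mathbb C^{r+1}$ with $\bar p_j=p_{r+1-j}$ and $\bar q_j=q_{r-j}$. They can be built from pairs $(e\pm ie')/\sqrt2$ of coordinate vectors, with one real vector in the middle when the dimension is odd. Define

$$A=\sum_{j=1}^rw_{2j-1}\,p_jq_{j-1}^*.$$

By the symmetry of the weights,

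$$\bar A=\sum_{j=1}^rw_{2j}\,p_jq_j^*,\qquad\|A\|_*=\frac N4\cos\alpha .$$

In the bases $e^{2ij\theta}p_j$ and $e^{i(2j+1)\theta}q_j$, the matrix $2A_\theta$ is the bidiagonal matrix $B$ with $B_{j,j-1}=w_{2j-1}$ and $B_{j,j}=w_{2j}$. This matrix does not depend on $\theta$.

After reordering and adding a zero row and column, $\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ becomes the matrix $J$ given by

$$(Jf)(k)=w_{k-1}f(k-1)+w_kf(k+1),\qquad0\le k\le N-1 .$$

Hence $\|J\|_*=4\|A_\theta\|_*$.

**Step 2: The nuclear norm of $J$.** Let $\omega_j=(2j-1)\alpha-\pi/2$ and $f_j(k)=N^{-1/2}e^{i\omega_jk}$. The vectors $f_1,\dots,f_N$ form an orthonormal basis. The second formula for $w_k$ gives

$$Jf_j=\cos\alpha\cos\omega_j\,f_j-\tfrac12\cos(\omega_j+\alpha)f_{j+1}-\tfrac12\cos(\omega_j-\alpha)f_{j-1}.$$

With $\nu_j=\frac12\sin2j\alpha$, the right side equals $\nu_j(f_j-f_{j+1})+\nu_{j-1}(f_j-f_{j-1})$. Since $\nu_0=\nu_N=0$,

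$$J=\sum_{j=1}^{N-1}\nu_j(f_j-f_{j+1})(f_j-f_{j+1})^*.$$

Here $\nu_{r+1}=0$. The terms with $j\le r$ are positive semidefinite and act on the span of $f_1,\dots,f_{r+1}$. The terms with $j\ge r+2$ are negative semidefinite and act on its orthogonal complement. Therefore

$$\|J\|_*=2\sum_{j=1}^{N-1}|\nu_j|=2\sum_{j=1}^r\sin2j\alpha=2\cot\alpha .$$

It follows that $\|A\|_*/\|A_\theta\|_*=\frac N2\sin\alpha=\gamma_r$. Take $A_r=A/\|A\|_*$. ∎

## Appendix B. Proof of Lemma 3.4

**Step 1: Construction.** Let $P=\sum_{j\le r}u_jv_j^*$, where $u_j,v_j$ are the leading singular vectors of $Z$. Define

$$\Phi(\theta)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\operatorname{Re}\Big(e^{i(2j+1)\theta}P(P^\top P)^j\Big).$$

The series converges in $L^2$. For $P=1$ it is the Fourier series of $\operatorname{sign}\cos\theta$.

The range of $\Phi(\theta)$ lies in $\operatorname{ran}P+\operatorname{ran}\bar P$, so its rank is at most $2r$. Only the term $j=0$ contributes to the pairing with $Z_\theta$, and so

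$$\mathbb E\operatorname{tr}\big(\Phi(\theta)^\top Z_\theta\big)=\frac2\pi\operatorname{Re}\operatorname{tr}(P^*Z)=\frac2\pi F_r(Z).$$

**Step 2: The spectral norm.** Put

$$S=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad K(\theta)=\frac\pi4\begin{pmatrix}0&\Phi(\theta)\\\Phi(\theta)^\top&0\end{pmatrix}.$$

The matrix $S$ is a partial isometry of rank $2r$, and $S^*=\bar S$. Thus

$$K(\theta)=\frac12\sum_{j\ge0}\frac{(-1)^j}{2j+1}\Big((e^{i\theta}S)^{2j+1}+(e^{-i\theta}S^*)^{2j+1}\Big). \tag{17}$$

This is the $L^2$ limit, as $q\uparrow1$, of the Hermitian part of $\arctan(qe^{i\theta}S)$.

By the Sz.-Nagy dilation theorem [17], there is a unitary $V$ on a larger Hilbert space such that $S^k$ is the compression of $V^k$ for all $k\ge0$. Also $|\operatorname{Re}\arctan z|\le\pi/4$ for $|z|<1$. By the spectral theorem for $V$, these Hermitian parts have norm at most $\pi/4$. Hence $\|\Phi(\theta)\|\le1$ almost everywhere. Set $\Phi=0$ on the exceptional null set.

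**Step 3: The nuclear norm.** Since $\|K(\theta)\|_*=\frac\pi2\|\Phi(\theta)\|_*$, it remains to prove $\mathbb E\|K(\theta)\|_*\le2r$.

Let $G=SS^*+S^*S$ and $\omega=\|S^2\|_F^2$. The matrices $S$, $S^*$ and $K(\theta)$ map into $\operatorname{ran}G$ and vanish on its orthogonal complement. We restrict them to $\operatorname{ran}G$, where $G$ is invertible.

Write $S=Q_1Q_2^*$, where $Q_1$ and $Q_2$ have $2r$ orthonormal columns. Let $c_1,\dots,c_{2r}\in[0,1]$ be the singular values of $Q_1^*Q_2$, so that $\sum_jc_j^2=\omega$. The matrix $G=Q_1Q_1^*+Q_2Q_2^*$ has the same nonzero eigenvalues as the Gram matrix of $(Q_1\ Q_2)$, whose eigenvalues are $1\pm c_j$. Since $\sqrt{1+c}+\sqrt{1-c}\le2-c^2/4$,

$$\operatorname{tr}G^{1/2}\le4r-\omega/4 . \tag{18}$$

The matrix $SS^*$ is a projection with $SS^*\preceq G$. Operator monotonicity of the square root gives $SS^*\preceq G^{1/2}$, that is, $\|G^{-1/4}S\|\le1$. So for $j\ge1$,

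$$\|G^{-1/4}S^{2j+1}\|_F^2\le\|S^{2j}\|_F^2\le\omega,$$

and the same holds with $S^*$ in place of $S$. For $j=0$ we have $\|G^{-1/4}S\|_F^2+\|G^{-1/4}S^*\|_F^2=\operatorname{tr}G^{1/2}$. Parseval's identity applied to (17) now yields

$$\mathbb E\|G^{-1/4}K(\theta)\|_F^2\le\frac14\operatorname{tr}G^{1/2}+\frac\omega2\Big(\frac{\pi^2}8-1\Big). \tag{19}$$

Finally, the Cauchy–Schwarz inequality gives

$$\|K\|_*\le\|G^{1/4}\|_F\,\|G^{-1/4}K\|_F\le\tfrac14\operatorname{tr}G^{1/2}+\|G^{-1/4}K\|_F^2 .$$

Combining this with (18) and (19), we obtain

$$\mathbb E\|K(\theta)\|_*\le2r-\frac{10-\pi^2}{16}\,\omega\le2r.\qquad∎$$
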